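# When the Mode Jumps: Exact Mode Tracking for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the mode of the denoising distribution of a diffusion model moves as noise is removed. The known mode-tracking ODE describes this motion provided that a smooth curve of modes exists and a Hessian is invertible along it. We remove both assumptions. For every data distribution and almost every noisy sample, the Hessian at the mode is negative definite at all noise levels, and the mode follows the ODE apart from isolated jumps, each to a strictly sharper peak. We also determine how far the mode travels. In dimension $D$, over a log-SNR range $L\ge1$, the largest possible expected length of the normalized curve is of order $DL^{5/4}$. The jumps alone can attain this order.

## 1 Introduction

In their study of high-density regions of diffusion models, Karczewski et al. (2025) derived an ODE for the mode of the denoising distribution $p(x_s|x_t)$. Their theorem assumes that the mode moves smoothly in $s$. They show that this fails for a mixture of three Gaussians, and list the assumption as a limitation. The explicit form of the ODE also needs a Hessian to be invertible. This leaves a basic question: *what does the mode do if we assume nothing about the data?*

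First, we show that for almost every $x_t$, jumping is the only way in which the ODE can fail. The Hessian never degenerates at a mode, jump times do not accumulate at positive noise, and the Laplacian of the log-density decides the direction of each jump.

Second, we measure the resulting curve. At a given $x_t$ its length can be arbitrarily large. On average over $x_t$, it obeys a bound that holds for all data distributions, and we construct distributions that match the bound up to a constant.

| **Contributions** | |
|---|---|
| **Mode tracking for arbitrary data (Section 2)** | |
| Existence of the curve, invertibility of the Hessian, jump rule | Theorem 1 |
| Posterior variance is monotone along the curve | Corollary 1 |
| **Length of the curve (Section 3)** | |
| No bound holds for individual samples | Proposition 1 |
| Distribution-free bounds on length and conditioning | Theorem 2 |
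| Matching lower bound on length | Theorem 3 |

## 2 Mode tracking for arbitrary data

Let $x_0\sim p_0$, where $p_0$ is any Borel probability distribution on $\mathbb R^D$. It need not have a density or any moments. We use the linear forward SDE of Song et al. (2021), for which
$$p(x_s|x_0)=\mathcal N(x_s;\alpha_sx_0,\sigma_s^2I),\qquad \lambda_s=\log\frac{\alpha_s^2}{\sigma_s^2},\qquad f(s)=\frac{d\log\alpha_s}{ds},\qquad g^2(s)=-\frac{d\lambda_s}{ds}\sigma_s^2 .$$
Here $\alpha_s,\sigma_s$ are smooth and positive on $(0,T]$, $d\lambda_s/ds<0$, and $(\alpha_s,\sigma_s)\to(1,0)$ as $s\to0$. A schedule with a finite maximal SNR amounts to stopping at some $s>0$. We write $p_s$ for the density of $x_s$.

### 2.1 The mode-tracking ODE

Fix $t\in(0,T]$ and $x_t$. A *mode* at time $s<t$ is a global maximizer of $p_{s|t}(\cdot|x_t)$. The Hessian of the logarithm of this density is
$$A(s,y)=\nabla^2\log p_s(y)-\psi(s)I,\qquad \psi(s)=\frac1{\sigma_s^2}\,\frac{e^{\lambda_t}}{e^{\lambda_s}-e^{\lambda_t}} .$$
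Theorem 5 of Karczewski et al. (2025) states that if a smooth curve of modes $y_s$ exists, and $A$ is invertible along it, then $y_t=x_t$ and
$$\frac{dy_s}{ds}=f(s)y_s-g^2(s)\nabla\log p_s(y_s)-\frac12g^2(s)A(s,y_s)^{-1}\nabla\Delta\log p_s(y_s).\tag{1}$$

### 2.2 Mode tracking with jumps

Our first result needs neither hypothesis.

**Theorem 1 (Mode-tracking ODE with jumps).** *For every $p_0$ and $t$, the following hold for all $x_t$ outside a set of Lebesgue measure zero.*

1. *For every $s\in(0,t)$ and every local maximizer $y$ of $p_{s|t}(\cdot|x_t)$, the matrix $A(s,y)$ is negative definite.*
2. *Let $\mathcal S$ be the set of times in $(0,t)$ at which the mode is not unique. Then $\mathcal S\cap[s_0,t)$ is finite for every $s_0>0$. Outside $\mathcal S$, the mode $y_s$ is smooth and solves (1), and $y_s\to x_t$ as $s\uparrow t$.*
3. *At $s\in\mathcal S$, the set $\mathcal M_s$ of modes is finite, and $\Delta\log p_s$ takes pairwise distinct values on it. The curve jumps, with*
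$$\lim_{r\downarrow s}y_r=\operatorname*{arg\,max}_{y\in\mathcal M_s}\Delta\log p_s(y),\qquad \lim_{r\uparrow s}y_r=\operatorname*{arg\,min}_{y\in\mathcal M_s}\Delta\log p_s(y).$$
4. *If $p_0$ has a bounded continuous density, then $p(x_0|x_t)$ has a unique mode, and this mode is $\lim_{s\downarrow0}y_s$.*

The proof is in Appendix B. Since $x_t$ has a density, the conclusions hold with probability one.

The main difficulty is the quantifier "for every $s$" in part 1. At a fixed time, nondegeneracy for almost every $x_t$ is a standard consequence of Sard's theorem. Over an interval of times, degenerate critical points do occur for open sets of $x_t$, for instance when a new peak is born. We use the heat equation to show that, almost surely, none of them is a local maximizer.

By part 3, as noise is removed, each jump leads from the flattest of the tied peaks to the sharpest. A related monotonicity holds along the entire curve.

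**Corollary 1 (Monotone posterior variance).** *For $x_t$ as in Theorem 1, the function $s\mapsto\operatorname{tr}\operatorname{Cov}[x_0\,|\,x_s=y_s]$ is nondecreasing on $(0,t)\setminus\mathcal S$, with a strictly positive jump at each $s\in\mathcal S$.*

See Appendix C for the proof.

> For any data distribution, the exact mode almost surely follows equation (1) between isolated jumps, and the inverse in (1) exists along the whole curve.

## 3 Length of the mode-tracking curve

We now quantify Theorem 1. To remove the scale of the schedule, consider the normalized curve
$$r\mapsto\frac{\alpha_t}{\sigma_t\alpha_r}\,y_r,\qquad r\in(s,t).$$
For a variance-exploding schedule this is $y_r/\sigma_t$. Let $\mathrm{Jump}$ be the sum of the Euclidean sizes of its jumps. Let $\mathrm{Len}$ be its total variation, that is, $\mathrm{Jump}$ plus the lengths of the smooth pieces. We write $L=\lambda_s-\lambda_t$.

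### 3.1 Upper bounds

There is no bound in terms of $D$, $L$ and $x_t$ alone.

**Proposition 1 (Arbitrarily many jumps).** *Let $D=1$ and $L>0$. There is $c(L)>0$ with the following property. For every $n$ there are a smooth positive density $p_0$ and an open interval around $0$ such that, for almost every $x_t$ in the interval, the normalized curve has at least $n$ jumps of size at least $c(L)$.*

The construction is in Appendix E. The noise in $x_t$ makes such behavior rare.

**Theorem 2 (Expected length and conditioning).** *For every $p_0$, every $0<s<t$, and $x_t\sim p_t$,*
$$\mathbb E\,\mathrm{Len}\le5DL(1+L)^{1/4},\tag{2}$$
$$\mathbb E\big[\psi(s)\operatorname{tr}\big(-A(s,y_s)^{-1}\big)\big]\le3D\sqrt{1+L}.\tag{3}$$
*If $p_0$ is supported on $n$ points, then in every dimension*
$$\mathbb E\,\mathrm{Jump}\le6\sqrt L\,\log n.\tag{4}$$

The proof (Appendix D) expresses the mode through the gradient of a function that is jointly convex in $x_t$ and the SNR. Convexity bounds the motion of the mode in time by two quantities: the decrease of the posterior variance, and the sensitivity of the mode to $x_t$. The second is controlled by integration by parts.

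By (2), the expected number of jumps of size at least $\varepsilon$ is at most $5DL(1+L)^{1/4}/\varepsilon$. Inequality (3) is a quantitative form of the invertibility of $A$. Inequality (4) applies to the exact score of a finite training set.

### 3.2 A matching lower bound

**Theorem 3 (Sharpness).** *There is a universal constant $c>0$ with the following property. For every $D\ge1$ and $L\ge1$, there is a smooth positive density $p_0$ on $\mathbb R^D$ for which*
$$\mathbb E\,\mathrm{Jump}\ge cDL^{5/4},\qquad \mathbb P\big(\text{a continuous curve of modes exists on }(s,t)\big)\le e^{-cD}.$$

See Appendix F for the proof. For these distributions, the smoothness hypothesis of Karczewski et al. (2025) holds only for an exponentially small fraction of noisy samples.

> For all $D\ge1$ and $L\ge1$,
> $$cDL^{5/4}\le\sup_{p_0}\mathbb E\,\mathrm{Jump}\le\sup_{p_0}\mathbb E\,\mathrm{Len}\le6DL^{5/4}.$$

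## 4 Discussion

**The exceptional set is needed.** Take two equally weighted atoms at $\pm1$ and $x_t=0$. At high noise the mode is $0$. At one time its Hessian vanishes, and at all smaller times there are two modes. So Theorem 1 cannot hold for every $x_t$.

**Modes versus samples.** In the coordinates of Appendix A, the probability-flow ODE reads $dz/dv=-\frac12\nabla\log q_v(z)$. Since $\mathbb E\|\nabla\log q_v\|^2\le D/v$, its trajectories have expected length at most $\sqrt D$. By Theorem 3, the mode can travel farther by a factor of order $\sqrt D\,L^{5/4}$.

**The role of the third-order term.** Appendix C writes the normalized mode as $z=vx+(1-v)m$, where $m$ is the denoiser output at the mode. The third-order term of (1) is exactly $(1-v)\,dm/dv$ in these coordinates. Thus the term dropped in the high-density ODE of Karczewski et al. (2025) is the one that moves the denoised image along the mode curve.

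## 5 Related Work

**Mode tracking and Gaussian continuation.** Equation (1) and an example of a jumping denoising mode are due to Karczewski et al. (2025). Pesme et al. (2025) control a related path of maximizers for log-concave priors with bounded third log-derivatives, and obtain an algorithm with convergence rates. No jumps occur in that setting. Jo (2026) studies minimizers of heat-smoothed objectives with a prescribed local profile, and proves uniqueness and nondegeneracy for sufficiently small smoothing. That paper also illustrates branch switching and compares branch values through the Laplacian, as we do in Appendix B.3. Theorem 1 covers all noise levels and makes no shape assumption.

**Generic singularities.** Damon (1995) classified the generic local behavior of critical points under the heat equation, where genericity refers to perturbing the solution itself. Causin and Marta (2026) study bifurcations of the critical points of $p_t$ for mixtures. In our setting the data distribution is fixed and arbitrary, and only the $D$ coordinates of $x_t$ vary. The eigenvalue computation in Lemma 1 is of the kind used in constant rank theorems (Caffarelli and Friedman, 1985).

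**Averaging over Gaussian noise.** The contrast between Proposition 1 and Theorem 2 is in the spirit of smoothed analysis (Spielman and Teng, 2004). Our integration by parts is Stein's identity (Stein, 1981), whose extension to discontinuous estimators was studied by Tibshirani (2015). The change of variables in Appendix C is the classical Appell transform of the heat equation. We are not aware of earlier distribution-free bounds on the length of the mode-tracking curve.

## 6 Conclusion

Exact mode tracking does not require a smoothness assumption once jumps are allowed. For every data distribution, the mode almost surely follows the mode-tracking ODE between isolated jumps to sharper peaks. For $L\ge1$, its worst-case expected length is of order $DL^{5/4}$. Appendix G lists what remains open.

## A Notation and standard tools

We use three standard facts.

- **Sard's theorem.** Almost every point of $\mathbb R^D$ is a regular value of a $C^\infty$ map from a second-countable manifold to $\mathbb R^D$. If the manifold has dimension less than $D$, the image is null.
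- **Convex functions.** A finite convex function on an open convex set is locally Lipschitz and has a unique subgradient almost everywhere.
- **Donsker–Varadhan inequality.** For probability measures $\pi,\pi'$ and $\varphi$ nonnegative or $\pi$-integrable, $\mathbb E_\pi\varphi\le\mathrm{KL}(\pi\|\pi')+\log\mathbb E_{\pi'}e^\varphi$.

**Normalized coordinates.** Put
$$v=e^{\lambda_t-\lambda_s}\in(0,1),\qquad c_s=\frac{\alpha_s\sigma_t}{\alpha_t},\qquad z=\frac y{c_s},\qquad x=\frac{x_t}{\sigma_t}.$$
Let $\mu$ be the law of $U=\alpha_tx_0/\sigma_t$. Choosing $p_0$ is equivalent to choosing $\mu$. The variable $x_s/c_s$ has density $q_v=\mu*\mathcal N(0,vI)$, and $X=x_t/\sigma_t$ is obtained from it by adding independent $\mathcal N(0,(1-v)I)$ noise. In particular $X=U+N$, with $N$ standard Gaussian and independent of $U$.

The function $\ell(v,z)=\log q_v(z)$ is smooth for $v>0$, and the heat equation gives
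$$\partial_v\ell=\tfrac12\Delta\ell+\tfrac12\|\nabla\ell\|^2.\tag{5}$$
By Bayes' rule, the normalized modes are the maximizers in $z$ of
$$F(v,z;x)=\ell(v,z)-\frac{\|z-x\|^2}{2(1-v)}.$$
On $\Omega=(0,1)\times\mathbb R^D$ define
$$B=\nabla^2\ell-\frac I{1-v},\qquad \Phi=z-(1-v)\nabla\ell .$$
Neither depends on $x$. We have $\nabla_z^2F=B$, and $\nabla_zF=0$ if and only if $\Phi(v,z)=x$. Differentiating and using (5) gives
$$\partial_z\Phi=-(1-v)B,\qquad \partial_v\Phi=-(1-v)\big(\tfrac12\nabla\Delta\ell+B\nabla\ell\big),\tag{6}$$
$$\partial_vB=\tfrac12\Delta B+(\nabla\ell\cdot\nabla)B+B^2+\tfrac2{1-v}B.\tag{7}$$
At a critical point, $\nabla\ell=(z-x)/(1-v)$, so (5) also gives
$$\partial_vF=\tfrac12\Delta\ell.\tag{8}$$
To return to the original coordinates, use
$$\frac{dc_s}{ds}=fc_s,\qquad \frac{dv}{ds}=\frac{g^2}{c_s^2},\qquad \nabla_z=c_s\nabla_y,\qquad B=c_s^2A,\qquad \frac1{1-v}=c_s^2\psi.\tag{9}$$

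## B Proof of Theorem 1

### B.1 Local maximizers are nondegenerate

**Lemma 1.** *For almost every $x$, we have $B(v,z)\prec0$ for all $v\in(0,1)$ and all local maximizers $z$ of $F(v,\cdot\,;x)$.*

*Proof.* Let $O\subset\Omega$ be the open set on which the largest eigenvalue $\kappa$ of $B$ is simple. The function $\kappa$ is smooth on $O$. Put $h_0=\kappa$ and $h_i=\partial\kappa/\partial z_i$ for $1\le i\le D$. With $d$ denoting the differential in $(v,z)$, define subsets of $O$ by
$$M_i=\{h_i=0,\ dh_i\ne0\}\quad(0\le i\le D),$$
$$M_{ij}=\{h_i=h_j=0,\ dh_i\wedge dh_j\ne0\}\quad(1\le i<j\le D).$$
These are manifolds of dimensions $D$ and $D-1$, possibly empty. By Sard's theorem, almost every $x$ is a regular value of $\Phi$ and of every $\Phi|_{M_i}$, and lies outside every $\Phi(M_{ij})$. Fix such an $x$.

Suppose that $z$ is a local maximizer of $F(v,\cdot\,;x)$ and that $B$ is singular at $P=(v,z)$. Then $\Phi(P)=x$ and $B(P)\preceq0$. Since $d\Phi(P)$ is onto, (6) shows that $\ker B(P)$ is spanned by one unit vector $e$, and that
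$$e\cdot\nabla\Delta\ell(P)\ne0.\tag{10}$$
In particular $P\in O$ and $\kappa(P)=0$.

Also by (6), $d\Phi(P)$ annihilates $(0,e)$. If $P\in M_i$, then $d\Phi(P)$ maps the $D$-dimensional tangent space of $M_i$ onto $\mathbb R^D$, and so is injective on it. Hence
$$P\in M_i\quad\Longrightarrow\quad e\cdot\nabla h_i(P)\ne0.\tag{11}$$

Choose an orthonormal eigenbasis $e_1=e,e_2,\dots,e_D$ of $B(P)$, with eigenvalues $b_k<0$ for $k\ge2$. Subscripts on $\ell$ denote derivatives at $P$ in these directions. The perturbation formulas for a simple eigenvalue give, at $P$,
$$\partial_{e_j}\kappa=\ell_{11j},\qquad \partial_{e_j}^2\kappa=\ell_{11jj}+2\sum_{k\ge2}\frac{\ell_{1jk}^2}{|b_k|},\qquad \partial_v\kappa=e^\top(\partial_vB)e.\tag{12}$$

*First derivatives of $\kappa$.* The function $r\mapsto F(v,z+re;x)$ has a local maximum at $0$, and its first two derivatives vanish there. Hence $\ell_{111}=0$ and $\ell_{1111}\le0$. Thus $e\cdot\nabla\kappa(P)=0$, and (11) gives $P\notin M_0$. This means that $d\kappa(P)=0$. In particular $\ell_{11j}=0$ for all $j$, and (12) yields
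$$\partial_e^2\kappa(P)=\ell_{1111}\le0.\tag{13}$$

*The Laplacian of $\kappa$.* Multiply (7) by $e$ on both sides. Since $Be=0$ and $d\kappa=0$ at $P$, we get $\sum_j\ell_{11jj}=0$. By (12),
$$\Delta\kappa(P)=2\sum_{j\ge1}\sum_{k\ge2}\frac{\ell_{1jk}^2}{|b_k|}.$$
By (10) and $\ell_{111}=0$, we have $\sum_{k\ge2}\ell_{1kk}\ne0$. For $D=1$ this is already a contradiction. For $D\ge2$ it shows that $\Delta\kappa(P)>0$.

*The contradiction.* All $h_i$ vanish at $P$, and $P$ lies in no $M_{ij}$. So $dh_1,\dots,dh_D$ are pairwise linearly dependent at $P$, and the spatial Hessian $\nabla^2\kappa(P)$ has rank at most one. Its trace is positive, so it is nonzero and positive semidefinite. Now (13) forces $\nabla^2\kappa(P)e=0$. Choose $i\ge1$ such that row $i$ of this matrix is nonzero. Then $P\in M_i$ and $e\cdot\nabla h_i(P)=0$, contradicting (11). ∎

### B.2 Ties are broken at first order

**Lemma 2.** *For almost every $x$, the following holds for all $v\in(0,1)$. If $z\ne z'$ are nondegenerate critical points of $F(v,\cdot\,;x)$ with equal values, then $\Delta\ell(v,z)\ne\Delta\ell(v,z')$.*

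*Proof.* Consider the tuples $(v,x,z,z')$ with $z\ne z'$, $\Phi(v,z)=\Phi(v,z')=x$, and $B$ invertible at both points. By the implicit function theorem they form a manifold with local coordinates $(v,x)$. On it, let $H=F(v,z;x)-F(v,z';x)$. Criticality and (8) give, in these coordinates,
$$\nabla_xH=\frac{z-z'}{1-v}\ne0,\qquad \partial_vH=\tfrac12\big(\Delta\ell(v,z)-\Delta\ell(v,z')\big).$$
So $\{H=0\}$ is a manifold of dimension $D$. Where $\partial_vH=0$, the $v$-direction is tangent to it, and its projection to $x$ has a critical point. By Sard's theorem the corresponding values of $x$ form a null set. ∎

### B.3 Assembling the curve

Call $x$ *good* if it satisfies Lemmas 1 and 2, and fix a good $x$. Part 1 is Lemma 1.

We have $\ell\le-\frac D2\log(2\pi v)$, so modes exist. Comparing a mode $z$ with the point $x$ gives
$$\|z-x\|^2\le2(1-v)\big(-\tfrac D2\log(2\pi v)-\ell(v,x)\big).\tag{14}$$
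Thus the modes are locally bounded in $(v,x)$. By continuity of $F$, limits of modes are modes.

Fix $v_*\in(0,1)$. The modes at $v_*$ form a compact set of nondegenerate critical points, so there are finitely many, say $z^1,\dots,z^k$. By the implicit function theorem, each extends to a smooth, locally unique branch of critical points for $(v,x')$ near $(v_*,x)$. By the previous paragraph, every mode at such a $(v,x')$ lies on one of these branches.

Along the branches with $x'=x$, the values of $F$ agree at $v_*$. Their derivatives in $v$ are $\frac12\Delta\ell(v_*,z^i)$ by (8), and these are distinct by Lemma 2. Hence, for $v$ slightly above $v_*$, the unique mode lies on the branch with the largest Laplacian. For $v$ slightly below $v_*$, it lies on the branch with the smallest. Since $v$ increases with $s$, this proves part 3. It also shows that $\mathcal S$ has no accumulation point in $(0,t)$.

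As $v\uparrow1$, (14) shows that all modes tend to $x$. For $v$ near $1$, we have $B\prec0$ on the unit ball around $x$, so the mode is unique. Therefore $\mathcal S\cap[s_0,t)$ is finite.

Where $k=1$, the argument above shows that the mode is a smooth function of $(v,x')$ near $(v_*,x)$. Differentiating $\Phi(v,z)=x$ and using (6) gives
$$\frac{\partial z}{\partial v}=-\nabla\ell-\tfrac12B^{-1}\nabla\Delta\ell,\qquad \frac{\partial z}{\partial x}=-\frac{B^{-1}}{1-v}.\tag{15}$$
By (9), the first equation is (1). This proves part 2.

For part 4, let $q_0$ be the bounded continuous density of $\mu$. Then $q_v\le\sup q_0$, and $q_v\to q_0$ locally uniformly as $v\to0$. So $e^{F(v,z;x)}$ converges, uniformly in $z$, to $q_0(z)e^{-\|z-x\|^2/2}$. The limit is continuous, is not identically zero, and vanishes at infinity. Each of its maximizers is a subgradient at $x$ of the finite convex function
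$$x\mapsto\max_z\big(\log q_0(z)-\tfrac12\|z\|^2+x\cdot z\big).$$
The maximizer is therefore unique outside a further null set. Uniform convergence then implies that the modes converge to it. ∎

## C A convex potential and proof of Corollary 1

Substitute
$$\beta=\frac{1-v}v,\qquad z=vx+(1-v)m,\qquad \nu(du)=e^{-\|u\|^2/2}\mu(du).$$
Completing the square gives
$$\frac{\|z-u\|^2}v+\frac{\|z-x\|^2}{1-v}=\|x-u\|^2+\beta\|m-u\|^2.$$
Hence $F=\log G-\frac D2\log(2\pi v)-\frac12\|x\|^2$, where
$$G(\beta,x,m)=\int\exp\Big(x\cdot u-\frac\beta2\|m-u\|^2\Big)\nu(du).\tag{16}$$
The modes correspond to the maximizers $m$ of $G$. Define
$$\Psi(\beta,x)=\max_m\log G(\beta,x,m),\qquad \beta>0.$$
For each $m$, the exponent in (16) is linear in $(\beta,x)$, so $\log G$ is convex in $(\beta,x)$. Therefore $\Psi$ is finite and jointly convex.

At a maximizer $m$, let $\rho$ be the probability measure obtained by normalizing the measure integrated in (16). It is proportional to $e^{-\|z-u\|^2/(2v)}\mu(du)$, so it is the law of $U$ given $x_s=c_sz$. The optimality conditions are
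$$\nabla_m\log G=\beta(\mathbb E_\rho u-m)=0,\qquad \nabla_m^2\log G=\beta^2\operatorname{Cov}\rho-\beta I\preceq0.$$
Writing $Q=\operatorname{tr}\operatorname{Cov}\rho$, we obtain
$$m=\mathbb E_\rho u,\qquad 0\le Q\le D/\beta,\qquad (-Q/2,\,m)\in\partial\Psi(\beta,x).\tag{17}$$
The last claim holds because $(-Q/2,m)$ is the gradient of the convex function $\log G(\cdot,\cdot,m)$, which touches $\Psi$ from below at $(\beta,x)$.

*Proof of Corollary 1.* Subgradients of a convex function are monotone, so $Q$ is nonincreasing in $\beta$, and hence nondecreasing in $s$. Moreover $Q=e^{\lambda_t}\operatorname{tr}\operatorname{Cov}[x_0|x_s=y_s]$. Differentiating $q_v$ twice gives $\Delta\ell=Q/v^2-D/v$, so the jumps of $Q$ are strict by part 3 of Theorem 1. ∎

We record two more consequences for later use.

- **(F1)** For each fixed $\beta$, the mode is unique for almost every $x$. Indeed, each maximizer $m$ is a subgradient of $\Psi(\beta,\cdot)$.
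- **(F2)** If $x$ is good and the mode at $(\beta,x)$ is unique, then $\Psi$ is smooth near $(\beta,x)$, by Appendix B.3.

We write $m(\beta,x)$, $Q(\beta,x)$ and $\rho_{\beta,x}$ wherever the mode is unique. By (F1), the total variations below can be computed almost surely over rational partitions, so they are measurable.

## D Proof of Theorem 2

Define
$$\Gamma(\beta)=\mathbb E\big[(m(\beta,X)-U)\cdot N\big]=D+\mathbb E\big[(m(\beta,X)-X)\cdot N\big].$$
We first bound $\Gamma$, and then bound the variation of $m$ in terms of $\Gamma$ and $Q$.

**Lemma 3.** *Let $l=\log(1+\beta)$. Then*
$$\mathbb E\|m(\beta,X)-X\|^2\le2D(l+2),\qquad \Gamma(\beta)\le3D\sqrt{1+l}.$$
*If $\mu$ is supported on $n$ points, then $\Gamma(\beta)\le8\log n$, and $\int_0^\infty Q(\beta,x)\,d\beta\le2\log n$ for good $x$.*

*Proof.* Let $\nu_x\propto e^{x\cdot u}\nu$ be the law of $U$ given $X=x$, and put
$$\delta(\beta,x)=-\log\max_m\int e^{-\beta\|m-u\|^2/2}\,\nu_x(du)\ \ge0.$$
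Since $d\rho/d\nu_x=e^{\delta-\beta\|m-u\|^2/2}$, we have
$$\mathrm{KL}(\rho_{\beta,x}\|\nu_x)=\delta-\beta Q/2\le\delta.$$
Given $(U,N)$, draw $\tilde U\sim\rho_{\beta,X}$ and $U'\sim\nu_X$. Then $(U',X)$ has the same law as $(U,X)$, and the conditional mean of $\tilde U$ is $m(\beta,X)$. The Donsker–Varadhan inequality gives
$$\mathbb E\,\varphi(U,N,\tilde U)\le\mathbb E\,\delta(\beta,X)+\log\mathbb E\,e^{\varphi(U,N,U')}.\tag{18}$$

*General $\mu$.* Bound the maximum in $\delta$ from below by the average over $m\sim\mathcal N(x,I)$. This gives
$$e^{-\delta(\beta,x)}\ge(1+\beta)^{-D/2}\int e^{-\|x-u\|^2/2}\,\nu_x(du).$$
By Jensen's inequality and $\mathbb E\|X-U\|^2=D$, we get $\mathbb E\delta\le\frac D2(l+1)$. Apply (18) to $\varphi=\frac14\|\tilde U-X\|^2$, using $\mathbb Ee^{\|N\|^2/4}=2^{D/2}$:
$$\mathbb E\|m-X\|^2\le\mathbb E\|\tilde U-X\|^2\le2D(l+1+\log2)\le2D(l+2).$$
Cauchy–Schwarz now gives $\Gamma\le D+D\sqrt{2l+4}\le3D\sqrt{1+l}$.

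*Finite support.* Placing $m$ at the heaviest atom of $\nu_x$ shows that $\delta\le\log n$. The sum $\delta+\Psi$ does not depend on $\beta$, so by (17), $\frac12\int_a^bQ\,d\beta=\delta(b,x)-\delta(a,x)\le\log n$ for all $0<a<b$.

To bound $\Gamma$, put $N'=X-U'$ and
$$Z=\max_{u\in\operatorname{supp}\mu}\Big((u-U)\cdot N-\tfrac14\|u-U\|^2\Big).$$
Define $Z'$ in the same way from $(U',N')$. It has the same law as $Z$. Bounding the maximum by a sum and conditioning on $U$ gives $\mathbb Ee^{Z/2}\le n$.

Let $w=U'-U=N-N'$. Then
$$w\cdot N\le Z+\tfrac14\|w\|^2,\qquad -w\cdot N'\le Z'+\tfrac14\|w\|^2.$$
Adding these gives $\frac12\|w\|^2\le Z+Z'$, so $w\cdot N\le\frac32Z+\frac12Z'$. By convexity of the exponential,
$$\mathbb Ee^{w\cdot N/4}\le\tfrac34\mathbb Ee^{Z/2}+\tfrac14\mathbb Ee^{Z'/2}\le n.$$
Applying (18) to $\varphi=\frac14(\tilde U-U)\cdot N$ yields $\Gamma/4\le2\log n$. ∎

**Lemma 4.** *For $0<a<b$, let $V_{a,b}(x)$ be the total variation of $m(\cdot,x)$ on $(a,b)$, jumps included. Then*
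$$\big(\mathbb EV_{a,b}(X)\big)^2\le\frac12\,\mathbb EQ(a,X)\int_a^b\Gamma(\beta)\,d\beta.$$
*Moreover $\mathbb E\Delta_x\Psi(\beta,X)\le\Gamma(\beta)$ for every $\beta>0$.*

*Proof.* Let $\Psi_\varepsilon$ be a mollification of $\Psi$ in $(\beta,x)$ by a nonnegative smooth kernel supported in a ball of radius $\varepsilon$. It is smooth and convex for $\beta>\varepsilon$, and its gradient is locally bounded uniformly for small $\varepsilon$. At the points described in (F2), all its derivatives converge to those of $\Psi$.

Fix a smooth compactly supported $\zeta:\mathbb R^D\to[0,1]$ that equals $1$ near $0$, and put $\chi_R(x)=q_1(x)\zeta(x/R)$. Integration by parts, (F1) and dominated convergence give
$$\lim_{\varepsilon\to0}\int\chi_R\,\Delta_x\Psi_\varepsilon\,dx=-\int\nabla\chi_R\cdot m\,dx=D\int\chi_R\,dx-\int\nabla\chi_R\cdot(m-x)\,dx=:\Gamma_R(\beta).\tag{19}$$
This convergence is bounded for $\beta\in[a,b]$. Next, $\nabla\log q_1(x)=-\mathbb E[N|X=x]$ is square integrable under $q_1$, and so is $m-x$ by Lemma 3. Hence $\Gamma_R\to\Gamma$ as $R\to\infty$, again boundedly on $[a,b]$. Since $\Delta_x\Psi_\varepsilon\ge0$, Fatou's lemma in (19), followed by $R\to\infty$, proves the second claim.

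For the first claim, the $2\times2$ principal minors of the Hessian of $\Psi_\varepsilon$ are nonnegative. Summing over the coordinates of $x$ gives
$$\|\partial_\beta\nabla_x\Psi_\varepsilon\|^2\le\partial_\beta^2\Psi_\varepsilon\cdot\Delta_x\Psi_\varepsilon.$$
For good $x$, we have $\nabla_x\Psi_\varepsilon\to m$ at every $\beta$ that is not a jump. Taking the supremum over partitions by such points,
$$V_{a,b}(x)\le\liminf_{\varepsilon\to0}\int_a^b\|\partial_\beta\nabla_x\Psi_\varepsilon\|\,d\beta.$$
By Fatou's lemma and Cauchy–Schwarz,
$$\Big(\int\chi_RV_{a,b}\,dx\Big)^2\le\liminf_{\varepsilon\to0}\Big(\int\!\!\int_a^b\chi_R\,\partial_\beta^2\Psi_\varepsilon\,d\beta\,dx\Big)\Big(\int\!\!\int_a^b\chi_R\,\Delta_x\Psi_\varepsilon\,d\beta\,dx\Big).$$
By (17), (F1) and dominated convergence, the first factor tends to
$$\tfrac12\int\chi_R\big(Q(a,x)-Q(b,x)\big)dx\le\tfrac12\mathbb EQ(a,X).$$
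The second tends to $\int_a^b\Gamma_R\,d\beta$. Letting $R\to\infty$ finishes the proof. ∎

*Proof of Theorem 2.* The time interval $(s,t)$ corresponds to $0<\beta<e^L-1$. For $k\ge1$ put
$$a_k=2^{-k}(e^L-1),\qquad V_k=V_{a_k,2a_k}(X),\qquad \omega_k=\frac{2a_k}{1+2a_k}.$$
By (F1), almost surely no $a_k$ is a jump. On $(a_k,2a_k)$ we have $1-v\le\omega_k\le1$. Also $\omega_k\le2\log\frac{1+2a_k}{1+a_k}$, and these terms telescope to give $\sum_k\omega_k\le2L$. From $z=vX+(1-v)m$ we obtain
$$\mathrm{Len}\le\int_{e^{-L}}^1\|m-X\|\,dv+\sum_k\omega_kV_k,\qquad \mathrm{Jump}\le\sum_k\omega_kV_k.$$

By Lemma 3, the integral has expectation at most $\int_0^Le^{-l}\sqrt{2D(l+2)}\,dl\le2\sqrt D\,L$. By (17) and Lemmas 3 and 4,
$$(\mathbb EV_k)^2\le\frac D{2a_k}\cdot a_k\cdot3D\sqrt{1+L}.$$
Thus $\mathbb E\,\mathrm{Len}\le2\sqrt D\,L+\sqrt6\,DL(1+L)^{1/4}$, which proves (2).

By (9), (15) and (17), almost surely
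$$\psi\operatorname{tr}(-A^{-1})=\operatorname{div}_xz=vD+(1-v)\Delta_x\Psi.$$
So (3) follows from Lemmas 3 and 4.

Finally, suppose that $\mu$ is supported on $n$ points. Since $Q$ is nonincreasing in $\beta$,
$$\sum_k\frac{a_k}2Q(a_k,X)\le\sum_k\int_{a_k/2}^{a_k}Q\,d\beta\le2\log n.$$
Lemmas 3 and 4 then give $\sum_k(\mathbb EV_k)^2\le16\log^2n$. As $\sum_k\omega_k^2\le2L$, Cauchy–Schwarz yields $\mathbb E\,\mathrm{Jump}\le\sqrt{32L}\log n$. This proves (4). ∎

## E Proof of Proposition 1

In both constructions we specify a measure $\nu$ on $\mathbb R$ and let $\mu\propto e^{u^2/2}\nu$. The normalization does not affect the maximizers of $G$. A component $\mathcal N(a,\tau)$ of $\nu$ contributes to $G(\beta,x,m)$ the amount
$$\frac{e^{xa+x^2\tau/2}}{\sqrt{1+\beta\tau}}\exp\Big(-\frac{\beta(m-a-x\tau)^2}{2(1+\beta\tau)}\Big).\tag{20}$$

Fix $0<b<b'<e^L-1$ depending only on $L$. Let $\nu^0=\mathcal N(-a,\frac12)+\mathcal N(a,\frac12)$. At $x=0$, its function $G$ is proportional to
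$$e^{-\gamma(m-a)^2/2}+e^{-\gamma(m+a)^2/2},\qquad \gamma=\frac\beta{1+\beta/2}.$$
Take $a>1$ so large that $2e^{-\gamma(a-1)^2/2}<1$ for all $\beta\in[b,b']$. Then no maximizer lies in $[-1,1]$. The critical points solve $m=a\tanh(\gamma am)$, which has at most one positive root by strict concavity. So there are exactly two maximizers, and they are opposite.

Choose $\beta_0<\dots<\beta_n$ in $[b,b']$, with maximizers $\pm m_i$, $m_i>1$. Put
$$\phi_i(u)=e^{-\beta_i(u-m_i)^2/2}-e^{-\beta_i(u+m_i)^2/2}.$$
These functions decay at different rates as $u\to\infty$, so they are linearly independent. Their Gram matrix in $L^2(\nu^0)$ is therefore invertible, and some linear combination $\xi$ of them satisfies $\int\phi_i\xi\,d\nu^0=(-1)^i$ for all $i$.

Let $\nu=(1+\varepsilon\xi)\nu^0$. Since $\xi$ is smooth and bounded, $\mu$ has a smooth positive density for small $\varepsilon>0$. The unperturbed maximizer on each half-line is unique, and $G$ changes by $\varepsilon$ times a bounded continuous function. Hence
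$$\max_{m\ge0}G(\beta_i,0,m)-\max_{m\le0}G(\beta_i,0,m)=\varepsilon(-1)^i+o(\varepsilon).$$

For small $\varepsilon$, the maximizers at $\beta_i$ therefore have sign $(-1)^i$, and no maximizer lies in $[-1,1]$ for any $\beta\in[b,b']$. Both properties persist for $x$ near $0$, because
$$|G(\beta,x,m)-G(\beta,0,m)|\le\int|e^{xu}-1|\,\nu(du)\to0$$
uniformly in $(\beta,m)$. For almost every such $x$, Theorem 1 and (F1) show that $m$ jumps across $[-1,1]$ in each interval $(\beta_i,\beta_{i+1})$. The corresponding jumps of $z$ have size at least $2b/(1+b)$. ∎

## F Proof of Theorem 3

### F.1 One dimension

We use narrower and narrower spikes, which take turns being the highest. Let $K=100$, let $h\ge2$ be an integer, and set
$$\nu=\mathcal N(0,\tfrac12)+\sum_{k=h^4}^{2h^4}\ \sum_{\substack{|j|\le h\\ j\equiv k\ (\mathrm{mod}\ 2)}}K^{-k}e^{-j^2/2}\,\mathcal N(jh,K^{-4k}).$$
Then $\mu$ is a finite Gaussian mixture. We repeatedly use the bound $\sum_{j\in\mathbb Z}e^{-(j-\theta)^2/2}\le1+\sqrt{2\pi}<4$, valid for all real $\theta$.

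**The event $|X|\le1$ has constant probability.** Multiplication by $e^{u^2/2}$ turns the first component into $\sqrt2\,\mathcal N(0,1)$. For $|a|\le h^2$ and $\tau\le\frac12$, it turns $\mathcal N(a,\tau)$ into a measure of mass
$$(1-\tau)^{-1/2}e^{a^2/(2(1-\tau))}\le\sqrt2\,e^{h^4}.$$
So the spikes together receive mass at most $8\sqrt2\,(e/K)^{h^4}\le\sqrt2$. Hence $\mu\ge\frac12\mathcal N(0,1)$, and
$$\mathbb P(|X|\le1)\ge\tfrac12\,\mathbb P\big(|\mathcal N(0,2)|\le1\big)\ge\tfrac14 .$$

**Heights of the components.** Fix $|x|\le1$ and an integer $n\in[h^4,2h^4]$. Put $\beta_n=K^{4n}$ and
$$G_n(\beta,m)=K^ne^{-x^2h^2/2}\,G(\beta,x,m).$$
For $\beta\ge\beta_n$, formula (20) gives the following bounds.

- The first component contributes at most $2K^{-n}$ to $G_n$.
- Spike $(k,j)$ contributes at most $1.3\,K^{-|n-k|}e^{-(j-xh)^2/2}$. This uses $e^{x^2\tau/2}<1.3$ and $K^{n-k}(1+K^{4(n-k)})^{-1/2}\le K^{-|n-k|}$.
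- If $|m-jh|\ge\frac14$, the previous bound improves by a factor $\eta=e^{-10^6}$. Indeed, with $\tau=K^{-4k}$, we have $|m-jh-x\tau|\ge\frac15$ and $\beta/(1+\beta\tau)\ge K^4/2$.

There is an integer $j\equiv n\pmod2$ with $|j|\le h$ and $|j-xh|\le1$. Evaluating spike $(n,j)$ at $m=jh+xK^{-4n}$ gives
$$\max_mG_n(\beta_n,m)\ge(2e)^{-1/2}>0.4.\tag{21}$$

**The mode alternates between even and odd sites.** Suppose that $m$ is at distance at least $\frac14$ from every $jh$ with $j\equiv n\pmod2$. Then
$$G_n(\beta_n,m)\le2K^{-n}+5.2\Big(\frac2{K-1}+\eta\Big)<0.2.$$
By (21), every maximizer at $\beta_n$ is therefore within $\frac14$ of a site $jh$ with $j\equiv n\pmod2$.

**It changes sites by jumping.** Let $n<2h^4$ and $\beta\in[\beta_n,\beta_{n+1}]$. Since $G$ decreases in $\beta$, (21) at level $n+1$ gives $\max_mG_n(\beta,m)\ge0.4/K$. At distance at least $\frac14$ from $h\mathbb Z$, we have
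$$G_n(\beta,m)\le2K^{-n}+6\eta<0.4/K.$$
So the maximizers stay within $\frac14$ of $h\mathbb Z$ throughout this interval.

By Theorem 1 and (F1), for almost every $|x|\le1$, the curve $m$ has a jump of size at least $h-\frac12$ in each of the $h^4$ intervals $(\beta_n,\beta_{n+1})$. The corresponding jumps of $z$ have size at least $(1-v)(h-\frac12)\ge h/2$.

**Choice of $h$.** These intervals lie in $(0,e^L-1)$ if $L\ge37h^4$, since $1+100^{8h^4}\le e^{37h^4}$. For $L\ge592$, take $h=\lfloor(L/37)^{1/4}\rfloor\ge2$. Then a jump occurs with probability at least $\frac14$, and
$$\mathbb E\,\mathrm{Jump}\ge h^5/8\ge2^{-8}(L/37)^{5/4}.$$
For $1\le L<592$, use the one distribution $\mu$ given by Proposition 1 with $L=1$ and $n=1$. It has a jump of fixed size with fixed positive probability. Thus there is a universal $c>0$ such that, for every $L\ge1$, some smooth positive density $\mu$ on $\mathbb R$ satisfies
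$$\mathbb E\,\mathrm{Jump}\ge cL^{5/4},\qquad \mathbb P(\mathrm{Jump}>0)\ge c.\tag{22}$$

### F.2 Higher dimensions

Take the product of $D$ copies of the distribution in (22). Then $F$ is a sum over coordinates, so the coordinates of the mode are independent copies of the one-dimensional curve.

Each coordinate has finitely many jumps in $(s,t)$. By (F1), a fixed time is almost surely not a jump time of a given coordinate. By independence, almost surely no two coordinates jump at the same time. Hence $\mathrm{Jump}$ is the sum of the $D$ one-dimensional jump totals, and $\mathbb E\,\mathrm{Jump}\ge cDL^{5/4}$.

The mode is unique on both sides of a jump, so a continuous curve of modes exists only if no coordinate jumps. This has probability at most $(1-c)^D\le e^{-cD}$. ∎

## G Limitations

**Scope.** Like the theorem of Karczewski et al. (2025), our results concern linear drift and the exact marginals $p_s$. They do not cover learned scores.

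**Computation.** Theorem 1 describes the exact mode but does not give an efficient algorithm. Evaluating (1) remains expensive, and locating a jump requires comparing distant peaks.

**Small jumps and constants.** Theorem 2 bounds the expected number of jumps above any given size. We do not bound the expected number of all jumps. The constant in Theorem 3 is small, and the construction that gives the exponent $5/4$ needs a far larger log-SNR range than is used in practice. The linear dependence on $D$ already holds at $L=1$.
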